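# Limits to Testing the Efficiency of a Learned Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests in the Gibbons-Ross-Shanken tradition take the candidate portfolio as given. We study a candidate that is learned from noisy information and rebalanced in real time, with a number of test assets at least proportional to the sample size. A simple rebalancing rule leaves the alphas caused by estimation error in place, yet makes returns look like an i.i.d. sample with zero alphas. For any vanishing diffuse error, however far above the usual detection boundary, the rule reduces the power of every test to its size at vanishing tracking error. For errors of constant size, Random Matrix Theory yields a sharp threshold. Below it, one test rejects every learned portfolio. Above it, some learned portfolios survive all tests, and we find their highest Sharpe ratio. It is strictly lower than the Sharpe ratio of the unadjusted estimate.

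**Keywords:** efficient portfolio, testing, limits to learning, manipulation, random matrix theory

**JEL:** C12, C55, C58, G11, G12

## 1 Introduction

A factor model is usually judged by regressing test asset returns on the model's candidate efficient portfolio and asking whether the intercepts vanish. Gibbons, Ross and Shanken (1989) (GRS) supply the standard test. Chernov, Kelly, Malamud and Schwab (2025) (CKMS) extend it to more test assets, $P$, than periods, $T$, in pursuit of the Hansen and Richard (1987) ideal of using all feasible portfolios. When $P/T\to c$, their test detects squared information ratios as small as $T^{-1/2}$.

That theory concerns a portfolio with fixed weights. The candidates of current interest, including those that CKMS examine, are estimated and then revised every month. CKMS attribute some of their rejections to limits-to-learning: in high dimensions, an estimated portfolio stays at a distance from the efficient one. This raises two questions. Must a learned portfolio be rejected by a good enough test? And is a learned portfolio that passes better than one that fails?

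We answer both. A manager has a noisy estimate of the efficient weights on the test assets. She can also trade one asset outside their span. The econometrician sees her returns and those of the test assets, and may use any test that has the correct size for i.i.d. Gaussian returns.

First, we give a rebalancing rule that turns the manager's single, persistent estimation error into what looks exactly like a new, independent error in each period. She does not need to know the error, and the rule does not correct it. Given her estimate, the alphas are constant and non-zero. Yet the observed returns have the distribution of an i.i.d. sample with zero alphas, outside an event of small probability. If the squared information ratio is $\delta$, the rule has tracking error $O(\delta)$ and limits the power of every test to its size plus $O(\delta\sqrt{T/P})$. Thus, the entire range $T^{-1/2}\ll\delta\ll1$, in which the CKMS test rejects a fixed portfolio with probability approaching one, becomes undetectable.

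Second, we solve the problem when $\delta$ does not vanish. There is an explicit threshold for the Sharpe ratio of the outside asset. Below it, a new test rejects every manager, however she trades. The test uses later returns to audit earlier positions. Above the threshold, the manager can survive all tests, and we determine the highest Sharpe ratio with which she can do so. It is strictly below what she earns by holding her estimate unchanged. In this setting, a learned portfolio that survives all tests is necessarily worse than one that is rejected.

Our lower bounds cover all tests that are valid under the Gaussian null, so they apply to those of Fan, Liao and Yao (2015), Pesaran and Yamagata (2024), and Zhao and Zhuang (2026) wherever these have the correct size. Didisheim, Ke, Kelly and Malamud (2024), Da, Nagel and Xiu (2023), and Chen, Kelly and Malamud (2025) measure the losses caused by limits-to-learning. We ask whether these losses can be seen in returns.

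The closest conceptual antecedent is the work of Foster and Vohra (1998) and Sandroni (2003), in which an ignorant forecaster passes a test that accepts the truth under every data-generating process. That argument needs a large null hypothesis, and it fails for learnable classes such as i.i.d. processes of fixed dimension (Al-Najjar, Sandroni, Smorodinsky and Weinstein, 2010). Our null is i.i.d. Gaussian, our rule is explicit, and one rule works against all tests. Goetzmann, Ingersoll, Spiegel and Welch (2007) and Foster and Young (2010) show how to game performance measures. Our manager has to reproduce a joint distribution with $P$ other assets, using only linear positions. Following Roll (1977), Kandel and Stambaugh (1987) and Shanken (1987) ask how far a rejected portfolio must move to become efficient. Here that distance is of order $\sqrt\delta$, whereas a move of order $\delta$ suffices to look efficient.

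One step of our rule is the familiar device of splitting a Gaussian observation by adding and subtracting noise (see Leiner, Duan, Wasserman and Ramdas, 2025). The constraint on repeating it is the Hansen and Torgersen (1974) ordering of linear normal experiments. Our contributions are to implement the splitting by real-time trading, to show that it fabricates efficiency, and to prove that no strategy does better.

## 2 The Learned Portfolio

### 2.1 The Setup

The test assets have excess returns $R_t\in\mathbb R^P$, $P\ge2$, with mean $\mu$ and covariance matrix $V\succ0$. Let $\lambda=V^{-1}\mu$. The GRS regression is

$$R_t=\alpha+\beta R^M_t+\varepsilon_t,\qquad t=1,\dots,T. \tag{1}$$

Its residual covariance matrix is non-singular only if the candidate $R^M_t$ is not spanned by the test assets. Accordingly, the economy contains one more asset, with excess return $G_t$.

**Assumption 1** *The $R_t$ are i.i.d. The $G_t$ are i.i.d. $N(m,1)$, with $m\ge0$. Before date 1, the manager observes*

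$$\hat\lambda=\lambda+\xi,\qquad \xi\sim N(0,\Omega),\quad \Omega\succ0. \tag{2}$$

*The sequences $(R_t)$ and $(G_t)$ and the error $\xi$ are independent. The manager knows $V$, $\Omega$, and $m$.*

The efficient portfolio is $mG_t+\lambda'R_t$, with squared Sharpe ratio $m^2+\mu'V^{-1}\mu$. We call $mG_t+\hat\lambda'R_t$ the *plug-in portfolio*, and measure its error by

$$\delta=\operatorname{tr}K,\qquad K=V^{1/2}\Omega V^{1/2}. \tag{3}$$

For example, a Gaussian training sample of length $n$ gives $\Omega=V^{-1}/n$ and $\delta=P/n$.

A *manager* is any rule that generates returns

$$R^M_t=a_tG_t+w_t'R_t, \tag{4}$$

where $(a_t,w_t)$ depends on $\hat\lambda$, on returns before date $t$, and on independent random numbers. Her *record* is $(R_t,R^M_t)_{t\le T}$. A *test* is a possibly randomized function of the record. It does not see $\hat\lambda$, the holdings, or $G_t$. Rejection probabilities average over $\xi$, as those in CKMS average over a random $\alpha$.

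We will need the form of the GRS null. Suppose that $(R_t,R^M_t)$ is i.i.d. Gaussian with $\alpha=0$ and $E[R^M_t]\neq0$. Rescale $R^M_t$ so that its mean equals its variance. Then $\alpha=0$ means $\operatorname{Cov}(R_t,R^M_t)=\mu$. Projecting $R^M_t$ on $R_t$ gives

$$R^M_t=\lambda'R_t+e_t,\qquad e_t\sim N(s^2,s^2)\ \text{ independent of }R_t, \tag{5}$$

for some $s^2\ge0$. Conversely, (5) has zero alphas. Its squared Sharpe ratio is $\mu'V^{-1}\mu+s^2$.

### 2.2 The Rebalancing Rule

Fix $a>0$ and a matrix $D\succeq\Omega$. Start from $\hat\lambda_1=\hat\lambda$ and $C_1=\Omega$. In period $t$, the manager draws $\nu_t\sim N(0,D-C_t)$ and holds

$$a_t=a,\qquad w_t=\hat\lambda_t+\nu_t. \tag{6}$$

After seeing the returns, she computes the part of her return that she knows to be luck, and its variance:

$$\zeta_t=a(G_t-m)+\nu_t'R_t,\qquad v_t=a^2+R_t'(D-C_t)R_t. \tag{7}$$

She then updates

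$$\hat\lambda_{t+1}=\hat\lambda_t-\frac{\zeta_t}{v_t}C_tR_t,\qquad C_{t+1}=C_t+\frac{C_tR_tR_t'C_t}{v_t}. \tag{8}$$

If $C_t\preceq D$ ever fails, she stops updating. From then on, $w_t$ is $\hat\lambda$ plus a new $N(0,D-\Omega)$ draw in each period. Define the event

$$\mathcal E=\left\{\sum_{t=1}^T\frac{R_tR_t'}{a^2+R_t'DR_t}\preceq\Omega^{-1}-D^{-1}\right\}. \tag{9}$$

**Theorem 1** *Under Assumption 1, for any $P$ and $T$, the rule (6)–(8) has the following properties.*

*(a) The record is within total variation distance $1-\operatorname{Prob}(\mathcal E)$ of $T$ i.i.d. copies of*

$$\big(R_1,\ aG_1+(\lambda+\nu)'R_1\big),\qquad \nu\sim N(0,D)\text{ independent of }(R_1,G_1). \tag{10}$$

*The alphas of (10) are zero if $a(m-a)=E[R_1'DR_1]$.*

*(b) Given $\hat\lambda$, the pairs $(R_t,R^M_t)$ are identically distributed, with alphas*

$$\alpha=V(\lambda-b\hat\lambda),\qquad b=\frac{am+\hat\lambda'\mu}{a^2+\hat\lambda'V\hat\lambda+E[R_1'(D-\Omega)R_1]}. \tag{11}$$

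*If $m>0$, then $\alpha\ne0$ almost surely.*

See Appendix A.

The theorem holds in finite samples and does not require Gaussian test assets. By part (b), the null is false in the ordinary sense of regression (1) for almost every estimate. By part (a), the data are nevertheless distributed as if it were true, provided that $\mathcal E$ is likely.

### 2.3 High-Dimensional Case

With many test assets, the terms in (9) point in many different directions, so $\mathcal E$ is likely. Moreover, $R_t'DR_t$ is nearly constant, so (10) is nearly Gaussian.

**Theorem 2** *Suppose that Assumption 1 holds with Gaussian $R_t$ and $m>0$. Suppose that $T\le BP$, $\mu'V^{-1}\mu\le B$, and $\|K\|\le B\delta/P$. There are positive constants $\delta_0$ and $L$, depending only on $B$ and $m$, such that for $\delta\le\delta_0$ one can choose $(a,D)$, without knowing $\mu$, so that the following hold.*

*(a) Every test that has size at most $q$ under the Gaussian null rejects with probability at most*

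$$q+L\delta\sqrt{T/P}+e^{-P/2}. \tag{12}$$

*(b) The root mean squared difference between $R^M_t$ and the plug-in return is at most $L\delta$.*

*(c) The alphas (11) satisfy $\alpha'V^{-1}\alpha/\delta\to1$ in probability as $P\to\infty$.*

See Appendix A.

The residual covariance matrix is dominated by $V$. Hence, by part (c), the squared information ratio of the test assets is at least $\delta(1+o_p(1))$.

Suppose that $P/T\to c$ and $V$ is well conditioned. The local alternatives of CKMS have $\delta$ of order $T^{-1/2}$. By their equation (35), the plug-in portfolio is rejected with probability approaching one when $\delta\gg T^{-1/2}$. Theorem 2 removes all of this power, from all tests, whenever $\delta\to0$. In the infinite-complexity limit $P/T\to\infty$, it does so even for a fixed $\delta\le\delta_0$. The bound also holds for an econometrician who knows $\mu$ and $V$.

### 2.4 An Economic Interpretation

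With fixed weights, the products $R^M_tR_t$ contain the same error term $V\xi$ in every period. A high-dimensional test cannot estimate this vector, but it can detect the resulting slight alignment between different periods. Under (8), the manager follows a lucky month by selling a little of whatever did well in that month. This creates a slight negative alignment. The matrix $C_t$ is chosen so that the two effects cancel exactly.

The error then looks like unspanned noise. Noise earns no premium, which would itself produce alphas. The manager repairs this by reducing her position in the outside asset from $m$ to $a$. The premium $am$ then exceeds the variance $a^2$ by just enough to cover the noise.

## 3 Power Against Learned Portfolios

### 3.1 Asymptotics Under a Fixed Alternative

We now let $\delta$ converge to a positive constant, which is the regime of limits-to-learning. To exclude a manager who happens to know $\mu$, we draw $\mu$ at random.

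**Assumption 2** *The mean $\mu$ is drawn once from $N(0,\theta^2V/P)$. Given $\mu$, Assumption 1 holds with Gaussian $R_t$. The constants $\theta>0$ and $m\ge0$ are fixed, and both parties know $V,\Omega,m,\theta$. Furthermore,*

- *$P/T\to c\in(0,\infty)$.*
- *The eigenvalues of $TK$ are bounded away from zero. Their distribution converges to a law $H$, and the largest converges to the right endpoint $k_+<\infty$ of the support of $H$.*
- *The function*

$$\psi(a)=a+c\int\frac{ak}{a^2-k}\,dH(k),\qquad a>\sqrt{k_+}, \tag{13}$$

*attains its infimum, $m_*$, at some $a_*>\sqrt{k_+}$.*

Thus, $\mu'V^{-1}\mu\to\theta^2$ and $\delta\to\delta_\infty=c\int k\,dH(k)$. The last condition holds whenever $\int(k_+-k)^{-1}dH(k)=\infty$, for example when $H$ has finite support. The function $\psi$ is strictly convex. For $m>m_*$, let $\bar a$ be the largest solution of $\psi(a)=m$.

Fix $B$ with $B^{-1}<\theta^2$ and $\theta^2+m^2<B$. Let $\mathcal N$ be the set of i.i.d. Gaussian laws for $(R_t,R^M_t)$ with $\operatorname{Var}[R_t]=V$, zero alphas, and a squared Sharpe ratio of $R^M_t$ in $[B^{-1},B]$.

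We call a sequence of tests *sound* if its rejection probability tends to zero uniformly over $\mathcal N$. Any statistic that is bounded in probability under $\mathcal N$ gives a sound test when its critical value grows, however slowly. A sequence of managers *survives* if every sound test rejects it with probability tending to zero. Let $\hat\theta_M^2$ denote the sample squared Sharpe ratio of $R^M_t$.

### 3.2 The Threshold

**Theorem 3** *Suppose that Assumption 2 holds.*

*(a) If $m<m_*$, there is a sound test that rejects with probability tending to one, uniformly over all managers.*

*(b) If $m>m_*$, then for every $\epsilon>0$ there is a surviving manager whose $\hat\theta^2_M$ converges in probability to a number above $\theta^2+m\bar a-\epsilon$. No test whose size is bounded away from one rejects her with probability tending to one.*

*(c) If $m>m_*$, then for every $\epsilon>0$ there is a sound test such that, uniformly over all managers,*

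$$\operatorname{Prob}\big(\text{the test accepts and }\hat\theta_M^2>\theta^2+m\bar a+\epsilon\big)\to0.$$

See Appendix C for part (b) and Appendix D for parts (a) and (c).

Hence, $\theta^2+m\bar a$ is the exact supremum of the squared Sharpe ratios that are compatible with survival. By (13), $m-\bar a>\delta_\infty/\bar a>\delta_\infty/m$, so that

$$\underbrace{\theta^2+m\bar a}_{\text{best survivor}}\;<\;\theta^2+m^2-\delta_\infty\;<\;\underbrace{\frac{(\theta^2+m^2)^2}{\theta^2+m^2+\delta_\infty}}_{\text{plug-in portfolio}}. \tag{14}$$

Every manager who performs as well as the plug-in portfolio can therefore be rejected, including the Bayesian one. Some who perform strictly worse cannot.

The threshold reflects an information budget. Take $V=I$, and let $S$ be the centered sum of squares matrix of the test asset returns. Under (5), the record is a regression that reveals information $S/s^2$ about $\lambda$. To imitate it, the manager must supply this information from her own stock, $K^{-1}$. What remains leaves her with a risk of $\operatorname{tr}(K^{-1}-S/s^2)^{-1}$. She must also deliver the mean $s^2$, which requires $a=s^2/m$, while keeping the total variance at $s^2$. Imitation thus requires

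$$\operatorname{tr}(K^{-1}-S/s^2)^{-1}\le s^2-s^4/m^2. \tag{15}$$

The left side is the trace that CKMS use to de-bias their statistic, rescaled and evaluated at a negative ridge penalty. Its limit leads to (13). The proofs make this reasoning rigorous for arbitrary strategies.

### 3.3 The Hindsight Test

Parts (a) and (c) use the same test. Returns realized after the manager has traded provide estimates of $\mu$ whose errors she cannot have anticipated. Two such estimates suffice to evaluate a quadratic function of $\mu$.

Change basis so that $V=I$, and fix tuning constants $\sigma,\kappa>0$.

- Let $N=\lfloor T^{3/4}\rfloor$ and $T_0=T-3N$. The first $T_0$ periods form the estimation block, and the next $N$ form the evaluation block $\mathcal I$. Let $\hat\mu_1$ and $\hat\mu_2$ be the means of $R_t$ over the last two blocks of $N$ periods.

- Let $f_t$ be $R^M_t$ multiplied by the ratio of its sample mean to its sample variance, both computed on the estimation block. Put $f^0=(f_t)_{t\le T_0}$.

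- Let $X$ be the $T_0\times P$ matrix of demeaned returns in the estimation block, and set

$$\begin{gathered}S=X'X,\qquad C=(K^{-1}-S/\sigma)^{-1},\qquad \tau=\operatorname{tr}(CSC)/\sigma^2,\\ p=P/\theta^2+T_0,\qquad \tilde\mu=p^{-1}\textstyle\sum_{t\le T_0}R_t.\end{gathered} \tag{16}$$

- For $u\in\mathbb R^P$, define

$$\begin{aligned}h(u)&=u+pC(u-\tilde\mu)-\sigma^{-1}CX'(f^0-Xu),\\ g(u)&=N^{-1}\textstyle\sum_{t\in\mathcal I}f_t\,(1-u'R_t+\|u\|^2),\\ Q_1(u)&=\widehat{\operatorname{Var}}_{\mathcal I}\big[f_t-h(u)'R_t\big]-p^2\|C(u-\tilde\mu)\|^2-(1+\tau)g(u),\\ Q_2(u)&=\hat\theta_M^2-\|u\|^2-g(u).\end{aligned} \tag{17}$$

- Write $Q_j(u)=c_j+2b_j'u+u'A_ju$, with $A_j$ symmetric, and compute

$$\hat Q_j=c_j+b_j'(\hat\mu_1+\hat\mu_2)+\hat\mu_1'A_j\hat\mu_2. \tag{18}$$

The test rejects if $\max(\hat Q_1,\hat Q_2)>\kappa$, if $\max_{t\le T_0+N}|f_t|>\log T$, or if one of these quantities is undefined.

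The statistic $Q_1$ measures the risk left after hedging the candidate with the portfolio $h(\mu)$, net of its value under the null. A manager who does not know $\mu$ cannot stay close to $h(\mu)$.

### 3.4 Learning From a Training Sample

Suppose that $\Omega=V^{-1}/n$, with $n$ proportional to $T$. Then $H$ is a point mass. After the substitution $x=P/(na^2-T)$, the condition $m>m_*$ becomes, asymptotically,

$$n\,m^2>\min_{x>0}\,(1+x)^2\Big(T+\frac Px\Big). \tag{19}$$

The right side equals $27T/4$ when $P=T$. It is close to $4P$ when $P\gg T$ and to $T$ when $P\ll T$. It does not depend on $V$ or $\theta$.

For example, take $P=T$, $n=8T$, and $m=1$. Then $\bar a=(1+\sqrt5)/4$. The plug-in portfolio loses less than $0.125$ in squared Sharpe ratio and can be rejected. Every survivor loses at least $0.19$.

The positive side of the result is also relevant. For the 132 characteristic-based factors and 240-month windows of CKMS, the right side of (19) is about 1,100. Taken at face value, the formula places any manager with $m\le1$ per month and under ninety years of monthly training data in the detectable region. A candidate built from the test assets alone is covered by the case $m=0$ and is always detectable. Within our model, this supports the CKMS reading of why their most complex portfolio fails to price its own factors.

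## 4 Conclusion

In high dimensions, testing a learned portfolio differs fundamentally from testing a given one. Small estimation errors can be hidden from every return-based test by rebalancing that is negligible relative to the errors themselves. Large errors can be hidden when the premium available outside the test assets exceeds an explicit threshold, and are exposed when it falls short. Hiding them lowers the Sharpe ratio, so selecting among learned portfolios by whether they pass can favor the worse one. Freezing the candidate's weights before the test sample rules out the construction.

Our results assume Gaussian estimation errors and a known covariance matrix. Knowledge of $V$ by the econometrician strengthens Theorems 2 and 3(b), but the hindsight test needs it. We do not determine the threshold when she must estimate $V$, we do not treat $m=m_*$, and we have not studied the test in finite samples.

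## References

Al-Najjar, Nabil, Alvaro Sandroni, Rann Smorodinsky, and Jonathan Weinstein, "Testing theories with learnable and predictive representations," *Journal of Economic Theory*, 2010, 145 (6), 2203–2217.

Bai, Zhidong and Jack Silverstein, "No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices," *Annals of Probability*, 1998, 26 (1), 316–345.

Chen, Zhimin, Bryan Kelly, and Semyon Malamud, "Limits to (machine) learning," arXiv:2512.12735, 2025.

Chernov, Mikhail, Bryan Kelly, Semyon Malamud, and Johannes Schwab, "A test of the efficiency of a given portfolio in high dimensions," Working paper, 2025.

Da, Rui, Stefan Nagel, and Dacheng Xiu, "The statistical limit of arbitrage," Working paper, 2023.

Davidson, Kenneth and Stanislaw Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, 2001, 317–366.

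Didisheim, Antoine, Shikun Ke, Bryan Kelly, and Semyon Malamud, "APT or 'AIPT'? The surprising dominance of large factor models," NBER Working Paper, 2024.

Fan, Jianqing, Yuan Liao, and Jiawei Yao, "Power enhancement in high-dimensional cross-sectional tests," *Econometrica*, 2015, 83 (4), 1497–1541.

Foster, Dean and Rakesh Vohra, "Asymptotic calibration," *Biometrika*, 1998, 85 (2), 379–390.

Foster, Dean and H. Peyton Young, "Gaming performance fees by portfolio managers," *Quarterly Journal of Economics*, 2010, 125 (4), 1435–1458.

Gibbons, Michael, Stephen Ross, and Jay Shanken, "A test of the efficiency of a given portfolio," *Econometrica*, 1989, 57 (5), 1121–1152.

Goetzmann, William, Jonathan Ingersoll, Matthew Spiegel, and Ivo Welch, "Portfolio performance manipulation and manipulation-proof performance measures," *Review of Financial Studies*, 2007, 20 (5), 1503–1546.

Hansen, Lars Peter and Scott Richard, "The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models," *Econometrica*, 1987, 55 (3), 587–613.

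Hansen, Ole Havard and Erik Torgersen, "Comparison of linear normal experiments," *Annals of Statistics*, 1974, 2 (2), 367–373.

Kandel, Shmuel and Robert Stambaugh, "On correlations and inferences about mean-variance efficiency," *Journal of Financial Economics*, 1987, 18 (1), 61–90.

Ledoit, Olivier and Sandrine Péché, "Eigenvectors of some large sample covariance matrix ensembles," *Probability Theory and Related Fields*, 2011, 151, 233–264.

Leiner, James, Boyan Duan, Larry Wasserman, and Aaditya Ramdas, "Data fission: Splitting a single data point," *Journal of the American Statistical Association*, 2025, 120.

Pesaran, M. Hashem and Takashi Yamagata, "Testing for alpha in linear factor pricing models with a large number of securities," *Journal of Financial Econometrics*, 2024, 22 (2), 407–460.

Roll, Richard, "A critique of the asset pricing theory's tests, Part I," *Journal of Financial Economics*, 1977, 4 (2), 129–176.

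Sandroni, Alvaro, "The reproducible properties of correct forecasts," *International Journal of Game Theory*, 2003, 32 (1), 151–159.

Shanken, Jay, "Multivariate proxies and asset pricing relations: Living with the Roll critique," *Journal of Financial Economics*, 1987, 18 (1), 91–110.

Silverstein, Jack and Sang-Il Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *Journal of Multivariate Analysis*, 1995, 54 (2), 295–309.

Zhao, Ping and Dan Zhuang, "Cauchy-aggregated ridge tests for high-dimensional factor pricing models," arXiv:2610.06112, 2026.

## A Proofs of Theorems 1 and 2

Throughout the appendices, we replace $R_t$ by $V^{-1/2}R_t$ and portfolio weights $w$ by $V^{1/2}w$. Then $V=I$, $\lambda=\mu$, and $\Omega=K$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

**Lemma A.1** *Fix $a>0$, vectors $x_t$, and matrices $D_t$. Let $C_1=K$ and*

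$$v_t=a^2+x_t'(D_t-C_t)x_t,\qquad d_t=a^2+x_t'D_tx_t,\qquad C_{t+1}=C_t+C_tx_tx_t'C_t/v_t,$$

*and suppose that $D_t\succeq C_t$. Let $\xi_1\sim N(0,K)$, $\nu_t\sim N(0,D_t-C_t)$, and $z_t\sim N(0,1)$ all be independent. Define*

$$\zeta_t=az_t+\nu_t'x_t,\qquad \xi_{t+1}=\xi_t-C_tx_t\zeta_t/v_t,\qquad \tilde e_t=x_t'\xi_t+\zeta_t.$$

*Then the $\tilde e_t$ are independent $N(0,d_t)$ variables. The vector $\xi_t-\xi_1$ is $N(0,C_t-K)$ and independent of $\xi_1$. Moreover,*

$$C_t^{-1}=K^{-1}-\sum_{i<t}x_ix_i'/d_i. \tag{A.1}$$

**Proof of Lemma A.1.** The $\zeta_t$ are independent $N(0,v_t)$ variables, independent of $\xi_1$. This gives the law of $\xi_t-\xi_1$, and hence $\xi_t\sim N(0,C_t)$.

Suppose that $\tilde e_1,\dots,\tilde e_{t-1},\xi_t$ are independent. The variable $\zeta_t$ is independent of all of them. The pair $(\tilde e_t,\xi_{t+1})$ is a linear function of $(\xi_t,\zeta_t)$, and

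$$\operatorname{Cov}(\xi_{t+1},\tilde e_t)=C_tx_t-C_tx_t\operatorname{Var}[\zeta_t]/v_t=0.$$

By joint normality, $\tilde e_1,\dots,\tilde e_t,\xi_{t+1}$ are independent. Also, $\operatorname{Var}[\tilde e_t]=x_t'C_tx_t+v_t=d_t$. Finally, the Sherman-Morrison formula gives $C_{t+1}^{-1}=C_t^{-1}-x_tx_t'/d_t$. □

**Proof of Theorem 1.** Condition on $(R_t)_{t\le T}$. This fixes all the $C_t$. Up to the date at which updating stops, Lemma A.1 applies with $x_t=R_t$, $D_t=D$, $z_t=G_t-m$, and $\xi_t=\hat\lambda_t-\mu$.

On $\mathcal E$, induction using (A.1) gives $C_t\preceq D$ for all $t\le T$, so updating never stops. Since

$$R^M_t=am+\mu'R_t+\tilde e_t,$$

the $R^M_t$ are conditionally independent $N(am+\mu'R_t,\ a^2+R_t'DR_t)$ variables. This is also their conditional law under (10), which proves the total variation bound.

Under (10), the candidate has covariance $\mu$ with $R_1$, mean $am+\|\mu\|^2$, and variance $a^2+\|\mu\|^2+E[R_1'DR_1]$. The alphas vanish when the last two are equal. This proves (a).

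Given all test asset returns, $w_t-\hat\lambda$ is $N(0,D-K)$ and independent of $(\hat\lambda,G_t)$. Before updating stops, this follows from Lemma A.1. Afterward, it holds by definition. This conditional law does not depend on the returns, so $w_t-\hat\lambda$ is independent of $(\hat\lambda,R_t,G_t)$.

Hence, given $\hat\lambda$, the law of $(R_t,R^M_t)$ does not depend on $t$. The covariance between $R_t$ and $R^M_t$ is $\hat\lambda$. The mean and variance of $R^M_t$ are the numerator and denominator of $b$. This gives (11). If $\mu\ne0$, then almost surely $\mu$ is not a multiple of $\hat\lambda$. If $\mu=0$ and $m>0$, then $b>0$ and $\hat\lambda\neq0$ almost surely. In both cases, $\alpha\ne0$. □

We will use the following bound on the Kullback-Leibler divergence, which follows from $\log x\le x-1$:

$$\operatorname{KL}\big(N(0,s^2)\,\|\,N(\ell,d)\big)\le\frac{(d-s^2)^2}{2s^2d}+\frac{\ell^2}{2d}. \tag{A.2}$$

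**Proof of Theorem 2.** All implied constants depend only on $B$ and $m$. A $T\times P$ standard Gaussian matrix has norm at most $\sqrt T+\sqrt P+x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=\sqrt P$ and add the mean. With probability at least $1-e^{-P/2}$, we obtain $\sum_tR_tR_t'\preceq L_1PI$, where $L_1$ depends only on $B$.

Set $M=8BL_1/m^2$ and $D=(1+M\delta)K$. Choose $\delta_0$ so that $M\delta_0\le1$ and $2\delta_0\le m^2/4$. Let $a\ge m/2$ be the larger root of $a(m-a)=\operatorname{tr}D$, and put $s^2=am=a^2+\operatorname{tr}D$. Then

$$K^{-1}-D^{-1}=\frac{M\delta}{1+M\delta}K^{-1}\succeq\frac{MP}{2B}I\succeq\frac{L_1P}{a^2}I.$$

Hence, $\operatorname{Prob}(\mathcal E)\ge1-e^{-P/2}$.

Given $R_t$, the laws (5) and (10) have the same mean. Their variances are $s^2$ and $d_t=a^2+R_t'DR_t$, and

$$E[(d_t-s^2)^2]=2\|D\|_F^2+4\|D\mu\|^2+(\mu'D\mu)^2=O(\delta^2/P).$$

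By (A.2), the divergence between the two i.i.d. samples is $O(T\delta^2/P)$. Pinsker's inequality and Theorem 1(a) give (12).

The tracking error is $(a-m)G_t+(w_t-\hat\lambda)'R_t$. Here, $m-a=\operatorname{tr}D/a=O(\delta)$. The second term has second moment $M\delta\,E[R_t'KR_t]=O(\delta^2)$. This proves (b).

In (11), the denominator of $b$ is at least $m^2/4$. It exceeds the numerator by

$$\xi'\mu+(\|\xi\|^2-\delta)+\mu'(D-K)\mu=O_p\big(\sqrt{\delta/P}\big).$$

Since $\alpha=(1-b)\mu-b\xi$ and $\|\xi\|^2/\delta\to1$ in probability, (c) follows. □

## B Random Matrix Theory

For $y>k_+$, let

$$\varphi(y)=y+c\int\frac{yk}{y-k}\,dH(k).$$

This function is convex. It satisfies

$$\psi(a)=\varphi(a^2)/a,\qquad \psi'(a)=2\varphi'(a^2)-\psi(a)/a. \tag{B.1}$$

Since $\psi'(a_*)=0$, we have $\varphi'(y)>0$ for all $y\ge a_*^2$.

**Lemma B.1** *Let $S=Z'Z$, where $Z$ is a $T'\times P$ standard Gaussian matrix and $T'/T\to1$. Let $\sigma=\varphi(y)$, where $y>k_+$ and $\varphi'(y)>0$, and put $C=(K^{-1}-S/\sigma)^{-1}$. There is a constant $L$ such that $0\prec C\preceq(L/T)I$ with probability tending to one. Furthermore, in probability,*

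$$\operatorname{tr}C\to\sigma-y,\qquad 1+\operatorname{tr}(CSC)/\sigma^2\to1/\varphi'(y). \tag{B.2}$$

**Proof of Lemma B.1.** The matrix $\hat\Sigma=K^{1/2}SK^{1/2}$ is a sample covariance matrix with population covariance $T'K$. Let $\underline m$ be the limiting Stieltjes transform of its companion, $ZKZ'$. We use three known results.

1. If $y>k_+$ and $\varphi'(y)>0$, then $\varphi(y)$ lies outside the limiting spectrum, and $\underline m(\varphi(y))=-1/y$ (Silverstein and Choi, 1995).
2. If the largest population eigenvalue converges to $k_+$, then $\|\hat\Sigma\|$ converges to the right endpoint of the limiting spectrum (Bai and Silverstein, 1998).
3. For $z\notin[0,\infty)$, we have $\operatorname{tr}[K(\hat\Sigma-zI)^{-1}]\to-1-1/(z\underline m(z))$ (Ledoit and Péché, 2011; see also Propositions 3 and 4 of CKMS).

By convexity, $\varphi'>0$ on an open half-line containing $y$. By result 1, $\sigma$ lies strictly to the right of the limiting spectrum. Since

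$$C=\sigma K^{1/2}(\sigma I-\hat\Sigma)^{-1}K^{1/2},$$

result 2 gives the bound on $C$. By Vitali's theorem, result 3 extends to a neighborhood of $\sigma$, together with its derivative. At $z=\sigma$, it gives $\operatorname{tr}C\to\sigma(1-y/\sigma)$. The derivative of $\operatorname{tr}C$ with respect to $\sigma$ is $-\operatorname{tr}(CSC)/\sigma^2$, and that of $\sigma-y$ is $1-1/\varphi'(y)$. □

## C Proof of Theorem 3(b)

We modify the rule in two ways. We let $D$ vary over time, so that only the trace of $C_t$ is constrained. We also subtract a running mean from returns, which removes a possible outlying eigenvalue due to $\mu$.

**Step 1: The rule.** Choose $y\in(a_*^2,\bar a^2)$ so that $s^2=\varphi(y)$ exceeds $m\bar a-\epsilon$. This is possible because $\varphi(\bar a^2)=m\bar a$. Put $a=s^2/m$. Since $\psi(\sqrt y)<m$, we have $a^2<y$. Thus, writing $F(\sigma)$ for the limit of $\operatorname{tr}C$ in (B.2), we have $F(s^2)<s^2-a^2$. By continuity, we can fix $\gamma\in(0,1)$ so small that Lemma B.1 applies at $\sigma'=s^2(1-\gamma)/(1+\gamma)$ and

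$$F(\sigma')/(1-\gamma)<s^2-a^2. \tag{C.1}$$

For a small constant $\eta>0$, chosen in Step 2, define

$$\begin{gathered}n_t=t-1+\eta T,\qquad \rho_t=n_t^{-1}\textstyle\sum_{i<t}R_i,\qquad x_t=R_t-\rho_t,\\ D_t=C_t+P^{-1}(s^2-a^2-\operatorname{tr}C_t)_+\,I.\end{gathered}$$

Here, $C_t$, $v_t$, and $d_t$ are as in Lemma A.1. The manager draws $\nu_t\sim N(0,D_t-C_t)$ and holds (6). She updates by $\hat\lambda_{t+1}=\hat\lambda_t-C_tx_t\zeta_t/v_t$, where

$$\zeta_t=a(G_t-m)-\ell_t+\nu_t'x_t,\qquad \ell_t=n_t^{-1}\sum_{i<t}\big(R^M_i-s^2-w_t'R_i\big). \tag{C.2}$$

The rule is always well defined and does not use $\mu$. The quantities $\rho_t$, $C_t$, and $D_t$ depend only on $R_1,\dots,R_{t-1}$.

**Step 2: The risk budget is not exhausted.** Apply Doob's inequality to the martingale $\|\sum_{i\le t}(R_i-\mu)\|^2-tP$, whose terminal variance is $2T^2P$. With probability tending to one, all these partial sums have squared norm at most $2TP$. Hence, $\max_t\|\rho_t-\mu\|\le L_2$ with probability tending to one, for a constant $L_2$ depending on $\eta$.

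Let $L$ be the constant of Lemma B.1 at $\sigma'$. Let $t_*$ be the first date at which one of the inequalities

$$\operatorname{tr}C_t\le s^2-a^2,\qquad \|C_t\|\le\frac{L}{(1-\gamma)T},\qquad \|\rho_t-\mu\|\le L_2 \tag{C.3}$$

fails, with $t_*=T+1$ if none does. The event $\{t<t_*\}$ is determined by $\mu$ and returns before $t$. On it, $\|D_t\|=O(1/T)$ and $d_t-s^2=x_t'D_tx_t-\operatorname{tr}D_t$.

Conditionally on the past, $x_t\sim N(\mu-\rho_t,I)$. So $d_t-s^2$ is a Gaussian quadratic polynomial with second moment $O(T^{-1})$ and fourth moment $O(T^{-2})$. Summing over $t$ gives

$$\sum_{t<t_*}(d_t-s^2)^2=O_p(1),\qquad \max_{t<t_*}|d_t-s^2|=o_p(1). \tag{C.4}$$

Let $\bar R$ be the full-sample mean and $S=\sum_t(R_t-\bar R)(R_t-\bar R)'$. The updating formula for sums of squares gives

$$\sum_{t\le T}\frac{n_t}{n_t+1}x_tx_t'=\sum_{t\le T}R_tR_t'-\frac{T}{1+\eta}\bar R\bar R'\preceq S+\eta T\|\bar R\|^2I.$$

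We have $\|\bar R\|^2\to\theta^2+c$ and $T\|K\|\to k_+$. Choose $\eta$ so that $(1+\gamma)\eta(\theta^2+c)k_+<\gamma s^2$. By (A.1) and (C.4), with probability tending to one,

$$C_{t_*}^{-1}\succeq K^{-1}-\frac{1+\gamma}{s^2}\big(S+\eta T\|\bar R\|^2I\big)\succeq(1-\gamma)\big(K^{-1}-S/\sigma'\big).$$

By Lemma B.1 and (C.1), the first two inequalities in (C.3) then hold at $t_*$. Therefore, $\operatorname{Prob}(t_*\le T)\to0$.

**Step 3: An auxiliary law.** Condition on $\mu$ and all test asset returns, and suppose that $t_*>T$. Let $\mathbb P$ be the true conditional law. Let $\tilde{\mathbb P}$ be the law under which, instead, $G_t=m+\ell_t/a+z_t$, with independent standard normal $z_t$. This is well defined because $\ell_t$ is determined before $G_t$.

Put $e_t=R^M_t-s^2-\mu'R_t$ and $\bar e_t=n_t^{-1}\sum_{i<t}e_i$. By (C.2),

$$\ell_t=\bar e_t-(w_t-\mu)'\rho_t.$$

Under $\tilde{\mathbb P}$, Lemma A.1 applies with $\xi_t=\hat\lambda_t-\mu$. It shows that $w_t-\mu\sim N(0,D_t)$ and that

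$$e_t=az_t+\ell_t+(w_t-\mu)'R_t=\bar e_t+\tilde e_t, \tag{C.5}$$

where the $\tilde e_t$ are independent $N(0,d_t)$ variables. Hence, $\bar e_{t+1}=\bar e_t+\tilde e_t/n_{t+1}$, so $\tilde E[\bar e_t^2]=O(1/T)$. Also, $\rho_t'D_t\rho_t=O(1/T)$. Consequently,

$$\operatorname{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=\frac1{2a^2}\sum_t\tilde E[\ell_t^2]=O_p(1).$$

Let $\mathbb P_0$ be the conditional law of the record under the null (5), so that the $e_t$ defined here are i.i.d. $N(0,s^2)$. Under it, $E_0[\bar e_t^2]\le s^2/(\eta^2T)$. By (A.2), (C.4), and (C.5), its divergence from the law of the record under $\tilde{\mathbb P}$ is at most

$$\sum_t\left(\frac{(d_t-s^2)^2}{2s^2d_t}+\frac{E_0[\bar e_t^2]}{2d_t}\right)=O_p(1).$$

**Step 4: Contiguity.** Both comparisons are between centered Gaussian laws. The first concerns $\xi$, the standardized draws behind the $\nu_t$, and the $G_t-m$. The second concerns the $e_t$.

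For centered Gaussian laws, the divergence is $\frac12\sum_i(r_i-1-\log r_i)$, where the $r_i$ are the relative eigenvalues of the covariance matrices. A bound on this sum confines the $r_i$ to a compact subset of $(0,\infty)$. On such a set, $r-1-\log r$ and $r^{-1}-1+\log r$ are comparable. So the reverse divergences are also $O_p(1)$.

For any two laws and any event $A$,

$$\mathbb P_1(A)\le\frac{\operatorname{KL}(\mathbb P_1\|\mathbb P_2)+\log2}{\log(1/\mathbb P_2(A))}.$$

Apply this to both comparisons, in both directions, and integrate over $\mu$ and the test asset returns. A sequence of events in the record then has vanishing probability under the manager's law if and only if it has vanishing probability under (5), with $\mu$ drawn from its prior.

With probability tending to one, this null belongs to $\mathcal N$. Applying the equivalence to rejection regions proves survival. Applying it to acceptance regions proves the last sentence of (b). Finally, $\hat\theta_M^2\to\theta^2+s^2$ under the null, and hence under the manager's law. □

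## D Proof of Theorem 3(a) and (c)

Take $\sigma=\varphi(y)$ in the hindsight test, with $y=a_*^2$ for part (a) and $y=\bar a^2$ for part (c). Lemma B.1 applies to the matrix $C$ in (16). Put $\Lambda=pI+K^{-1}$. The slope of the affine map $h$ is

$$I+pC+CS/\sigma=C\Lambda. \tag{D.1}$$

With probability tending to one, the quantities $T\|C\|$, $\|C\Lambda\|$, $\|X\|/\sqrt T$, $\tau$, $\|\tilde\mu\|$, and $\|\mu\|$ are bounded by a constant. We restrict attention to this event and to $\max_{t\le T_0}|f_t|\le\log T$, since the test rejects if the latter fails. Then $\|h(\mu)\|=O(\log T)$. All estimates below are uniform over managers and over $\mathcal N$. We write $\tilde O$ for bounds that hold up to powers of $\log T$.

**Step 1: Truncation.** Let $\mathcal F_t$ be generated by $\hat\lambda$, the manager's random numbers, and all returns through date $t$. For $t\in\mathcal I$, absorb the normalization into the weights, so that $f_t=a_tG_t+w_t'R_t$. These weights are $\mathcal F_{t-1}$-measurable.

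At the first $t\in\mathcal I$ with $a_t^2+\|w_t\|^2>\log^4T$, the return $f_t$ is conditionally Gaussian with standard deviation above $\log^2T$. The probability that $|f_t|\le\log T$ is then at most $1/\log T$. So, at a cost of $1/\log T$ in the probability of acceptance, we may assume that $a_t^2+\|w_t\|^2\le\log^4T$ throughout $\mathcal I$.

**Step 2: Hindsight replaces knowledge of $\mu$.** Given $\mu$ and the first $T_0+N$ periods, the errors $\hat\mu_i-\mu$ are independent $N(0,I/N)$ vectors. The constant $c_j$ cancels in $\hat Q_j-Q_j(\mu)$. This difference has conditional mean zero and conditional variance

$$\frac{\|\nabla Q_j(\mu)\|^2}{2N}+\frac{\|A_j\|_F^2}{N^2}. \tag{D.2}$$

The $N\times P$ matrix of returns in $\mathcal I$ has norm $O_p(\sqrt T)$. Their sample covariance matrix has rank at most $N$, so its Frobenius norm is $O_p(T/\sqrt N)$. The mean squares of $f_t$ and $h(\mu)'R_t$ over $\mathcal I$ are $\tilde O_p(1)$. From (17) and (D.1),

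$$\|\nabla Q_j(\mu)\|=\tilde O_p\big(\sqrt{T/N}\big),\qquad \|A_j\|_F=\tilde O_p\big(T/\sqrt N\big).$$

Thus, (D.2) is $\tilde O_p(T^{-1/4})$. We conclude that $\hat Q_j=Q_j(\mu)+o_p(1)$, both under the null and for every manager.

**Step 3: The test is sound.** Suppose first that the normalization is exact, so that $f_t=\mu'R_t+e_t$ as in (5). Because $X$ is demeaned, $X'(f^0-X\mu)$ is $N(0,s^2S)$ given the test asset returns. Hence,

$$\|h(\mu)-\mu\|^2=p^2\|C(\mu-\tilde\mu)\|^2+s^2\tau+O_p(T^{-1/2}).$$

Given the estimation block, the variables $f_t-h(\mu)'R_t$, $t\in\mathcal I$, are i.i.d. Gaussian with variance $s^2+\|h(\mu)-\mu\|^2$. Also,

$$E\big[f_t\,(1-\mu'(R_t-\mu))\big]=s^2,$$

so $g(\mu)=s^2+o_p(1)$. Therefore, $Q_1(\mu)=o_p(1)$. Since $\hat\theta_M^2=\|\mu\|^2+s^2+o_p(1)$, we also have $Q_2(\mu)=o_p(1)$.

The estimated normalization multiplies $f_t$ by $1+o_p(1)$, because the Sharpe ratio is bounded away from zero on $\mathcal N$. Each $Q_j(\mu)$ is a polynomial of degree at most two in this multiplier, with $O_p(1)$ coefficients. So both conclusions persist. Finally, $\max_t|f_t|=O_p(\sqrt{\log T})$. By Step 2, the test is sound for every fixed $\kappa>0$.

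**Step 4: No manager can track $h(\mu)$.** Given $\mathcal F_{t-1}$, the mean $\mu$ is Gaussian with precision matrix

$$\Lambda_t=(P/\theta^2+t-1)I+K^{-1}.$$

For $t\in\mathcal I$, we have $\Lambda\preceq\Lambda_t\preceq(1+N/p)\Lambda$. By (D.1), $w_t-h(\mu)=u_t-Y_t$, where $u_t$ is $\mathcal F_{t-1}$-measurable and

$$Y_t=C\Lambda\big(\mu-E[\mu\mid\mathcal F_{t-1}]\big).$$

Given $\mathcal F_{t-1}$, the vector $Y_t$ is centered Gaussian. On the $\mathcal F_{T_0}$-measurable event $\|C\|\le L/T$, its covariance matrix has norm $O(1/T)$ and trace $\operatorname{tr}(C\Lambda C)+O(N/T)$.

Let $\hat u_t$ be an $\mathcal F_{t-1}$-measurable unit vector parallel to $u_t$. Then

$$\|u_t-Y_t\|^2\ge\|Y_t\|^2-(\hat u_t'Y_t)^2.$$

The first term on the right has conditional variance $O(1/T)$, and the second has conditional mean $O(1/T)$. Averaging over $t$ gives

$$\frac1N\sum_{t\in\mathcal I}\|w_t-h(\mu)\|^2\ge\operatorname{tr}(C\Lambda C)-o_p(1). \tag{D.3}$$

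Given only the test asset returns in the estimation block, $C$ is fixed and $\mu-\tilde\mu\sim N(0,I/p)$. Hence,

$$p^2\|C(\mu-\tilde\mu)\|^2=p\operatorname{tr}C^2+o_p(1). \tag{D.4}$$

**Step 5: A lower bound on the statistic.** Condition on $\mu$ and $\mathcal F_{t-1}$. Write $f_t-h(\mu)'R_t=\bar r_t+r_t$, where $\bar r_t=\tilde O(1)$ is the conditional mean. The term $r_t$ is centered Gaussian with variance $a_t^2+\|w_t-h(\mu)\|^2=\tilde O(1)$. Each of

$$r_t,\qquad \bar r_tr_t,\qquad r_t^2-a_t^2-\|w_t-h(\mu)\|^2,\qquad f_t\big(1-\mu'(R_t-\mu)\big)-ma_t$$

is a martingale difference with second moment $\tilde O(1)$. Their averages over $\mathcal I$ are therefore $\tilde O_p(N^{-1/2})$.

Let $A=N^{-1}\sum_{t\in\mathcal I}a_t$. Drop the non-negative sample variance of $\bar r_t$, and use Jensen's inequality and (D.3). We obtain

$$g(\mu)=mA+o_p(1),\qquad \widehat{\operatorname{Var}}_{\mathcal I}\big[f_t-h(\mu)'R_t\big]\ge A^2+\operatorname{tr}(C\Lambda C)-o_p(1).$$

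Next,

$$\operatorname{tr}(C\Lambda C)-p\operatorname{tr}C^2=\operatorname{tr}(CK^{-1}C)=\operatorname{tr}C+\sigma\tau.$$

Together with (D.4) and Step 2, this yields

$$\hat Q_1\ge A^2-(1+\tau)mA+\operatorname{tr}C+\sigma\tau-o_p(1).$$

In particular, $A$ is bounded in probability on the acceptance event. On that event, (B.2) gives

$$\kappa\ge\Gamma(A)-o_p(1),\qquad \Gamma(A)=A^2-y+\frac{\sigma-mA}{\varphi'(y)}. \tag{D.5}$$

Since $\|\mu\|^2\to\theta^2$, the condition $\hat Q_2\le\kappa$ gives

$$\hat\theta_M^2\le\theta^2+mA+\kappa+o_p(1). \tag{D.6}$$

**Step 6: Part (a).** Here, $y=a_*^2$ and $\sigma=m_*a_*$. By (B.1), $1/\varphi'(y)=2a_*/m_*$. Hence,

$$\Gamma(A)=A^2-2\frac{m}{m_*}a_*A+a_*^2\ \ge\ a_*^2\Big(1-\frac{m^2}{m_*^2}\Big)>0.$$

Take $\kappa$ equal to half of this lower bound. By (D.5), the probability of acceptance tends to zero.

**Step 7: Part (c).** Here, $y=\bar a^2$ and $\sigma=m\bar a$. Since $\psi'(\bar a)\ge0$, (B.1) gives $m/\varphi'(y)\le2\bar a$. For $A\ge\bar a$,

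$$\Gamma(A)=(A-\bar a)\Big(A+\bar a-\frac m{\varphi'(y)}\Big)\ge(A-\bar a)^2.$$

Outside an event of vanishing probability, acceptance therefore implies $A\le\bar a+\sqrt{2\kappa}$. By (D.6), it then implies

$$\hat\theta_M^2\le\theta^2+m\bar a+m\sqrt{2\kappa}+2\kappa.$$

Choosing $\kappa$ so that $m\sqrt{2\kappa}+2\kappa<\epsilon$ completes the proof. □
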